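# Any Convex Geometry Comes for Free: Preference Learning over Multiple Users without Learning the Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ideal point model, $K$ users with different ideal points in $\mathbb R^d$ compare items using a common measure of dissimilarity. When this measure is a Mahalanobis metric, about $d+d^2/K$ paired comparisons per user are known to suffice, because the crowd shares its $O(d^2)$ parameters. We prove that, with adaptively synthesized queries, $\widetilde O(d+d^2/K)$ comparisons per user suffice for *every* convex dissimilarity, including every norm. The algorithm runs in polynomial time and its query count is optimal up to logarithms, although learning the dissimilarity itself would take exponentially many comparisons. We then ask how far the displayed items must lie from the ideal points. If they stay within a constant radius, a new user may need $\widetilde\Omega(d^{4/3})$ comparisons after any polynomial amount of training on the crowd. For every norm, radius $R\ge2$ allows $\widetilde O(d+d^{3/2}/R)$ comparisons per new user.

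## 1 Introduction

People who want different things often agree about which things are alike. Canal, Mason, Vinayak and Nowak [1] turned this observation into a sample complexity bound. In their model, each of $K$ users ranks items by distance to a personal ideal point, under an unknown Mahalanobis metric common to everyone. They showed that about $d+d^2/K$ comparisons per user suffice. Once $K\ge d$, each user pays roughly what they would pay if the metric were known.

This bound reflects a parameter count, and [1] lists the restriction to quadratic metrics among its limitations. Counting suggests that the saving must vanish for general norms. Take $e^{\Omega(d)}$ unit vectors $a_i$ with pairwise inner products at most $1/10$ in absolute value. Every subset $S$ of them gives a different norm $\max\{\|y\|/10,\ \max_{i\in S}|\langle a_i,y\rangle|\}$, so even a coarse estimate of a norm needs exponentially many bits. The natural alternative is to treat each user as a separate black-box convex problem, which costs about $d^2$ queries per user [7, 8, 9]. We show that the crowd can do much better without learning the metric.

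Specifically, let $\mathcal F$ be the set of convex, 1-Lipschitz functions $f:\mathbb R^d\to[0,\infty)$ with $f(0)=0$. The crowd shares an unknown $f\in\mathcal F$. User $k$ has an unknown ideal point $u_k$ in the unit ball $\mathbb B$, and loss
$$f_k(x)=f(x-u_k).$$
Shown two items $x,x'\in\mathbb R^d$, the user reports whether $f_k(x)\le f_k(x')$, in which case we say they *prefer* $x$. Only the order of the losses matters. The model therefore covers all seminorms and their increasing transformations, including the squared Mahalanobis distances of [1], of any rank.

An item $x$ is *$\varepsilon$-ideal* for user $k$ if $f_k(x)\le\varepsilon$. If $f\ge\|\cdot\|/\kappa$, such an item lies within $\kappa\varepsilon$ of $u_k$. Queries are chosen adaptively. An algorithm has *radius* $R$ if every item it displays or returns lies in $R\mathbb B$.

*Our main result is that the cost $d+d^2/K$ needs no parametric assumption: convexity and a shared shape are enough.* Our contributions are as follows.

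- An algorithm that finds an $\varepsilon$-ideal item for every user, for every $f\in\mathcal F$, with $\widetilde O(d+d^2/K)$ comparisons each (Theorem 2.2). This is optimal up to logarithms. Any later user needs only $\widetilde O(d)$ comparisons.
- A proof that serving later users at this cost requires exaggerated items. At constant radius a new user can require $\widetilde\Omega(d^{4/3})$ comparisons (Theorem 3.1).
- An algorithm for arbitrary seminorms that serves a new user with $\widetilde O(d^{3/2})$ comparisons at radius 2, and with $\widetilde O(d)$ at radius $\sqrt d$ (Theorem 3.2).

**Summary of related work:** Joint metric and preference learning was introduced for one user in [2] and extended to crowds in [1, 3]. These works estimate a Mahalanobis matrix. Adaptive comparisons under a known metric are studied in [4, 5], and synthesized queries in [6]. We know of no earlier result that shares the cost of an unknown nonparametric convex geometry among users at the rate $d+d^2/K$. Our query model is stronger than the passive, noisy model of [1], as discussed in Appendix A. Appendix B credits the techniques we borrow.

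**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $e_i$ is a standard basis vector, and $\partial f$ is the subdifferential. We take $d\ge2$ and $\varepsilon,\delta\in(0,1/2]$, and write $\Lambda=\log(d/(\varepsilon\delta))$. Tildes hide powers of $\Lambda$. Running time counts real arithmetic operations.

## 2 Sample complexity for arbitrary convex dissimilarities

### 2.1 Necessary number of comparisons

We first record the benchmark. It holds even though only ideal items are requested.

**Proposition 2.1.** *Let $d$ be large and $\varepsilon\le1/(2\sqrt d)$. Suppose an algorithm of any radius returns $\varepsilon$-ideal items for all $K$ users with probability at least $2/3$ on every instance. Then its worst-case total number of comparisons is*
$$\Omega\big(d^2/\log d+Kd\log(1/\varepsilon)\big).$$

The second term is a volume bound. The first is the comparison form of the lower bounds in [8, 9], and we do not claim it as new. It follows quickly from a lemma that we need for Theorem 3.1.

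### 2.2 Sufficient number of comparisons

**Theorem 2.2.** *There is a polynomial-time randomized algorithm of radius $\mathrm{poly}(d/(\varepsilon\delta))$ with the following property. For every $f\in\mathcal F$ and all $u_1,\dots,u_K\in\mathbb B$, it asks each user*
$$O\!\left(\Big(d+\frac{d^2}{K}\Big)\Lambda^2\right)$$
*comparisons, and with probability at least $1-\delta$ it returns an $\varepsilon$-ideal item for every user. On the same event, any later user with ideal point in $\mathbb B$ obtains an $\varepsilon$-ideal item after $O(d\Lambda^2)$ comparisons, with no further queries to anyone else.*

A convex function is almost affine near most points of a large region. One user, the *scout*, finds two such points between which they are indifferent. Translating this pair gives a test whose outcome depends on one linear functional of the ideal point, and it is the same functional for all users. The scout spends $\widetilde O(d)$ comparisons identifying it. Everyone else measures it with one bisection.

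After $\widetilde O(d)$ tests, the users' relative positions are known in every direction that matters. They can then split the work of a single cutting-plane method. The proof is in Appendix C.

**Remark 2.3.** In optimization terms, minimizing $K$ unknown translates of an unknown convex function takes $\widetilde\Theta(d^2+Kd)$ comparisons. Up to logarithms, $d$ translates cost no more than one.

## 3 Learning from items of bounded size

The tests above use items far more extreme than any ideal point. To study whether this is needed, we separate two phases. Let $\mu$ be an unknown distribution of ideal points on $\mathbb B$. During *calibration*, the algorithm draws users independently from $\mu$ and queries them. A *new user* is then drawn from $\mu$, and only that user may be queried.

### 3.1 A large radius is necessary in general

**Theorem 3.1.** *Fix $A\ge1$, let $d$ be large, and let $1\le R\le d^{1/11}$. Consider an algorithm that uses at most $d^A$ users and $d^A$ comparisons in calibration, and has radius $R$ afterwards. Suppose that, for every $f\in\mathcal F$ and every $\mu$, it gives the new user a $d^{-1/2}$-ideal item with probability at least $2/3$. Then in the worst case the new user answers*
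$$\Omega_A\!\left(\frac{d^{4/3}}{R^{10/3}\log^{4/3}d}\right)$$
*comparisons.*

The bound exceeds $d^{1.03}$ throughout this range of $R$. Thus the guarantee for later users in Theorem 2.2 requires a radius that grows polynomially with $d$.

### 3.2 Arbitrary norms

For norms, the crowd brings the cost well below $d^2$ even when items stay close to the ideal points.

**Theorem 3.2.** *Let $f\in\mathcal F$ be an unknown seminorm, let $\mu$ be arbitrary, and let $R\ge2$. There is an algorithm of radius $R$, with running time and calibration cost $\mathrm{poly}(d,1/\delta,\log(1/\varepsilon))$, that asks the new user*
$$O\!\left(\Big(d+\frac{d^{3/2}}{R}\Big)\Lambda^5\right)$$
*comparisons and returns an $\varepsilon$-ideal item with probability at least $1-\delta$.*

**Remark 3.3.** There is no dependence on smoothness or on a condition number. Calibration finds directions in which the unit ball of $f$ behaves, for most users, as if it touched an inscribed ellipsoid. In these directions the crowd can predict the new user's gradient. When the prediction is poor, the true gradient gives a correspondingly deep cut. It is therefore enough to measure the gradient in a $\widetilde O(1/(R\sqrt d))$ fraction of $\widetilde O(d)$ steps, for $R\le\sqrt d$. Each measurement costs $\widetilde O(d)$ comparisons.

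## A Limitations

Our algorithms synthesize items and rely on users resolving small differences in loss. They do not replace the guarantees of [1] for random pairs from a fixed catalog. Independent answer flips of probability at most $1/3$ can be removed by majority votes, at a cost logarithmic in the total number of queries. We do not treat noise that approaches a fair coin near indifference.

The hard functions in Theorem 3.1 are not norms, and that theorem assumes calibration ends before the new user arrives. The optimal exponent for norms at constant radius lies between $1$ and $3/2$ and remains open.

## B Related work

Approximate linearity of a convex function near a random point is the idea behind the subgradient routine of [10]. Gradient directions are estimated from comparisons in [11, 12]. Lemmas C.1 and C.2 are versions of these tools, proved here for completeness.

Theorem 3.2 combines space dilation [15], control variates [16], and the classical use of contact points of inscribed ellipsoids.

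Lemma D.1 follows [8, 9] in using a maximum over hidden rows. Keeping the consistent rows in a product set is central to [8], and related information arguments appear in distributed estimation [17]. The new ingredient in Theorem 3.1 is a single function that stays hard for almost every member of a crowd after calibration.

## C Proof of the guarantee for convex dissimilarities

Auxiliary symbols are local to each of the remaining appendices.

### C.1 Properties of convex functions under comparisons

Call a convex function $g$ *$(h,\zeta)$-flat at $y$* if every $a\in\partial g(y)$ satisfies
$$0\le g(y+z)-g(y)-\langle a,z\rangle\le\zeta h\qquad\text{for all }\|z\|\le h.$$

**Lemma C.1.** *Let $g$ be convex and 1-Lipschitz. Let $y$ be uniform in a rectangular box, of any orientation, with all sides at least $H$. Then $g$ is $(h,\zeta)$-flat at $y$ except with probability at most $2d^2h/(\zeta H)$.*

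*Proof.* Use coordinates aligned with the box. Put $t=h\sqrt d$ and $D_i=g(y+te_i)+g(y-te_i)-2g(y)\ge0$. The slope of $g$ along a line increases by at most 2 in total, so $D_i$ integrates to at most $2t^2$ along any line parallel to $e_i$. Hence $\mathbb ED_i\le2t^2/H$.

The remainder in the definition of flatness is convex and nonnegative, and it is at most $D_i$ at $\pm te_i$. The convex hull of these points contains $h\mathbb B$. Apply Markov's inequality to $\sum_iD_i$. ∎

**Lemma C.2.** *Suppose $\|a\|\le2$ and $|G(z)-\langle a,z\rangle|\le\zeta<1$ on $\mathbb B$. Then $O(d\log(d/\zeta))$ tests of whether $G(z)\le0$ give a unit vector $n$ with $\big\|a-\|a\|n\big\|=O(d^{3/2}\zeta)$.*

*Proof.* Test each $e_i$ and flip coordinates so that all $a_i\ge-\zeta$. A tournament using the points $(e_i-e_j)/2$ finds $j$ with $a_j\ge\max_ia_i-2d\zeta$. For each $i\ne j$, bisect over $r\in[0,1]$ to resolution $\zeta$, using the points $(e_i-re_j)/2$. This gives $r_i$ with $|a_i-r_ia_j|=O(d\zeta)$. Set $r_j=1$ and normalize $(r_1,\dots,r_d)$ to obtain $n$. Then $a$ is within $O(d^{3/2}\zeta)$ of a nonnegative multiple of $n$, which proves the claim. ∎

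We combine the lemmas into a routine $\mathrm{Normal}(x)$ with accuracy $\eta$. It draws $x'$ from a small cube around $x$ and applies Lemma C.2 to $(g(x'+hz)-g(x'))/h$, with $h$ small. It uses $O(d\log(d/\eta))$ comparisons, all within distance $\eta$ of $x$. Except with a probability that we can make arbitrarily small by shrinking $h$, it returns a unit vector $n$ such that
$$\big\|a-\|a\|n\big\|\le\eta\quad\text{for some }a\in\partial g(x')\text{ with }\|x'-x\|\le\eta.\tag{1}$$

**Lemma C.3.** *Let the functions $g_k$ be convex and 1-Lipschitz, and let each be within $4\eta$ on $2\mathbb B$ of a 1-Lipschitz function $g$. Suppose $g(u)\le\eta$ for some $u\in\mathbb B$. One can adaptively choose $O(d\log(d/\eta))$ points of $\mathbb B$, calling Normal at each point for any one of the $g_k$, so that the following holds. If all calls succeed, one of the points has $g_k\le18\eta$ for every $k$.*

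*Proof.* We use Vaidya's polynomial-time cutting-plane method [13], supplying the cuts for points outside $\mathbb B$ ourselves. It queries $O(d\log(d/\eta))$ points $x\in\mathbb B$ and receives for each a halfspace $\{z:\langle n,z-x\rangle\le0\}$. At the end, the intersection of $\mathbb B$ with these halfspaces contains no ball of radius $\eta/2$.

The set $\mathbb B\cap(u+\eta\mathbb B)$ contains such a ball. So one of its points $z$ has $\langle n,z-x\rangle>0$ at some query $x$. For the function used at that query, (1) gives
$$6\eta\ge g_k(z)\ge g_k(x')+\langle a,z-x'\rangle\ge g_k(x)-4\eta.$$
Any two of the functions differ at $x$ by at most $8\eta$. ∎

### C.2 Proof of Theorem 2.2

Set
$$\eta=\frac\varepsilon{18},\quad M=\frac{12}\eta,\quad V=\frac{8\sqrt d}\varepsilon,\quad W=\frac{Md\,(V+3M\sqrt d)}\eta,\quad\lambda=\frac1{8W^2}.$$
Two more parameters, $\zeta$ and $H$, are fixed in Step 3. Note that $|f_k-f|\le1$ everywhere.

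If $f\le\varepsilon$ on $\mathbb B$, the item $0$ is $\varepsilon$-ideal for everyone. We cap every loop at its stated length and include $0$ among the final candidates. We may therefore assume that $f(y)>\varepsilon$ for some $y\in\mathbb B$.

**Step 1: Open and closed directions.** Let $x_0$ be user 1's least preferred item among the points $\pm(6\sqrt d/\varepsilon)e_i$. Their convex hull contains $6y/\varepsilon$, where $f\ge6$. Hence $3\le f_k(x_0)\le V-1$ for every user.

To test a unit vector $v$, ask any user to compare $x_0$ with $Wv$. Call $v$ *closed* if $x_0$ is preferred, and *open* otherwise. A closed direction has $f(Wv)\ge2$, and an open one has $f(Wv)\le V$.

**Step 2: A linear test.** Suppose $v$ and $-v$ are both closed, and let user $k$ be the scout. Draw $x$ uniformly from a centered cube of side $H$ in $v^\perp$, and put $\psi(t)=f_k(x+tv)$.

Convexity gives $f(tv)\ge2|t|/W$ for $|t|\ge W$. With $t_1=2W(H\sqrt d+1)$, the Lipschitz property then gives
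$$\psi(t)-\psi(0)\ge|t|/W\qquad(|t|\ge t_1).$$
Thus the slopes of $\psi$ lie in $[1/W,1]$ on $[t_1,\infty)$, and in $[-1,-1/W]$ on $(-\infty,-t_1]$.

Let $t_2=Wt_1$ and draw $t$ uniformly from $[t_2,2t_2]$. Then $\psi(-t_1)\le\psi(t)\le\psi(-2Wt_2)$. So there is a unique $t'\in[t_1,2Wt_2]$ with $\psi(-t')=\psi(t)$. Put $y=x+tv$ and $y'=x-t'v$.

The map $t\mapsto t'$ increases at rate at least $1/W$. Given $x$, the density of $t'$ is therefore at most $2W^2$ times the uniform density on $[0,2Wt_2]$. By Lemma C.1, $f_k$ is $(5,\zeta)$-flat at both $y$ and $y'$, except with probability at most
$$30W^2d^2/(\zeta H).\tag{2}$$

Assume it is, and let $b$ be the difference of subgradients at $y$ and $y'$. Then $\|b\|\le2$ and $\langle b,v\rangle\ge2/W$. By bisection the scout finds $\hat y$ within $\zeta$ of $y'$. The function $G(z)=f_k(y+z)-f_k(\hat y+z)$ satisfies
$$|G(z)-\langle b,z\rangle|\le6\zeta\qquad(\|z\|\le5).$$

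The scout applies Lemma C.2 to $G$ and obtains $n$. For small enough $\zeta$ we have $\langle n,v\rangle\ge1/(2W)$. Moreover, for some $\omega=O(Wd^{3/2}\zeta)$, the signs of $G(z)$ and $\langle n,z\rangle$ agree whenever $\|z\|\le5$ and $|\langle n,z\rangle|>\omega$.

Now ask any user $l$ to compare $y+sn$ with $\hat y+sn$, for $s\in[-3,3]$. The answer tests the sign of $G(sn+u_k-u_l)$. Bisection therefore gives a number $s_l$ within $2\omega$ of $\langle n,u_l-u_k\rangle$. Consequently
$$|s_l-s_1-\langle n,u_l-u_1\rangle|\le4\omega.\tag{3}$$
This holds simultaneously for every possible $u_l\in\mathbb B$.

**Step 3: Aligning the users.** Maintain $P=\lambda I+\sum_jn_jn_j^T$, summing over the tests built so far. In each round, choose an orthonormal eigenbasis of $P$. Call a member *unresolved* if its eigenvalue is at most $2\lambda$. A scout tests both signs of each unresolved vector. If both signs of some $v$ are closed, perform Step 2 for $v$. Otherwise stop.

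Each new test multiplies $\det P$ by
$$1+n^TP^{-1}n\ge1+\frac{\langle n,v\rangle^2}{2\lambda}\ge2.$$
After $N$ tests, $2^N\lambda^d\le(\lambda+N/d)^d$. So the process stops after at most $N_0=O(d\log W)$ tests.

Choose $\zeta$ small enough for Step 2 and so that $4\sqrt d\,\omega N_0/\lambda\le\eta$. Then choose $H$ so that (2) is at most $\delta/(2N_0)$. Both $1/\zeta$ and $H$ are polynomial in $d/(\varepsilon\delta)$.

At termination, a resolved vector $v$ is an eigenvector of $\sum_jn_jn_j^T$ with eigenvalue $\alpha>\lambda$. Hence
$$\langle v,u_l-u_1\rangle=\alpha^{-1}\sum_j\langle v,n_j\rangle\langle n_j,u_l-u_1\rangle,$$
which (3) determines to within $4\omega N_0/\lambda$.

Let $v_1,\dots,v_m$ be the unresolved vectors, with signs chosen so that each is open. For each user we have computed a vector $w_l$ such that
$$u_l-u_1=w_l+q_l+r_l,\qquad q_l\in\operatorname{span}\{v_i\},\quad\|q_l\|\le2,\quad\|r_l\|\le\eta.\tag{4}$$

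**Step 4: Neutralizing the unresolved directions.** Let $\tau_i\ge0$ have sum $\tau\le W$. For any $y$, the point $y+\sum_i\tau_iv_i$ is within $\tau\|y\|/W$ of the convex combination $(1-\tau/W)y+\sum_i(\tau_i/W)Wv_i$. Therefore
$$f\Big(y+\sum_i\tau_iv_i\Big)\le f(y)+\frac{\tau(V+\|y\|)}W\le f(y)+\eta,\tag{5}$$
where the last inequality holds if all $\tau_i\le M$ and $\|y\|\le3M\sqrt d$.

Put $\bar v=\sum_iv_i$. Fix $\|y\|\le3$ and write $\chi(t)=f(y+t\bar v)$. If $q\in\operatorname{span}\{v_i\}$ and $\|q\|\le2$, the coefficients of $2\bar v\pm q$ lie in $[0,4]$. So (5) gives
$$\chi(M+2)-\eta\le f(y+M\bar v-q)\le\chi(M-2)+\eta.$$
Since $\chi$ is convex and nonnegative,
$$\chi(M-2)-\chi(M+2)\le\frac{4\chi(0)}{M+2}\le\eta.$$
Thus $f(y+M\bar v-q)$ varies by at most $3\eta$ as $q$ varies.

Define
$$g(x)=f(x-u_1+M\bar v),\qquad g_l(x)=f_l(x+w_l+M\bar v).$$
By (4), $|g_l-g|\le4\eta$ on $2\mathbb B$. By (5), $g(u_1)\le\eta$. User $l$ can answer comparisons for $g_l$.

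**Step 5: One optimization for everyone.** Apply Lemma C.3 with total failure probability $\delta/2$. Each user $l$ then selects their favorite among $0$ and the items $x+w_l+M\bar v$, where $x$ ranges over the queried points. Its loss is at most $18\eta=\varepsilon$.

It remains to count comparisons. The rounds of Step 3 and the Normal calls make up $O(d\Lambda)$ tasks, each costing its scout $O(d\Lambda)$ comparisons. Assigning them in rotation costs each user $O(d\Lambda+d^2\Lambda^2/K)$. Each user also performs $O(d\Lambda)$ bisections of length $O(\Lambda)$, and the final selection. A later user performs only these last two operations. All items have norm $\mathrm{poly}(d/(\varepsilon\delta))$. ∎

## D Proofs of the lower bounds

Let $B$ be an $m\times d$ matrix with independent rows $b_j\sim\mathcal N(0,I/d)$, where $2\le m\le d/16$. Its singular values lie within $\sqrt{m/d}+t$ of 1, except with probability at most $2e^{-dt^2/2}$ [18]. In particular, $\mathbb E\|B\|^2=O(1)$.

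Put $\theta=1/(2\sqrt m)$. Let $u(B)$ be the minimum-norm solution of $\langle b_j,u\rangle=\theta$ for all $j$. Except with probability $e^{-\Omega(d)}$, we have $\|u(B)\|\le1$ and all $\|b_j\|\le2$.

**Lemma D.1.** *Suppose an algorithm makes at most $Q$ comparisons of $\varphi(x)=\max_j\varphi_j(x,b_j)$, where the $\varphi_j$ are fixed measurable functions. Call $x$ a hit if $\|x\|\le R$ and $\langle b_j,x\rangle\ge\theta/8$ for every $j$. The probability that the algorithm displays or returns a hit is*
$$O\!\left(\frac{R^2}m\Big(1+\frac{Q\log m}d\Big)\right).$$

The proof is at the end of this appendix.

### D.1 Proof of Proposition 2.1

Give all users the ideal point $u=u(B)$, with $m=\lfloor d/16\rfloor$, and define $f$ by
$$f(x-u)=\max\Big\{0,\ \|x\|-1,\ \tfrac12\max_j\big(\theta-\langle b_j,x\rangle\big)\Big\}.$$
This is a valid instance with probability $1-o(1)$. Since $\varepsilon\le\theta/4$, every $\varepsilon$-ideal item is a hit with $R=2$. Lemma D.1 gives $Q=\Omega(d^2/\log d)$.

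For the other term, take $f=\|\cdot\|$ and independent uniform ideal points. With its random seed fixed, the algorithm has at most $2^Q$ possible outputs. Its success probability is thus at most $2^Q\varepsilon^{Kd}$. ∎

### D.2 Proof of Theorem 3.1

**The instance.** Set
$$K=\lceil d^{A+2}\rceil,\quad\rho=C_A\sqrt{\frac{\log d}d},\quad m=\Big\lfloor c_A\Big(\frac d{\log d}\Big)^{1/3}R^{-4/3}\Big\rfloor,\quad s=\lceil600R^2m\rceil.$$
Here $C_A$ is large, and $c_A$ is then chosen so small that $s\rho\le\theta/8$. Our range of $R$ ensures that $m/R^2\to\infty$ and $s\le d$.

Draw independent matrices $B_1,\dots,B_K$ as above, with rows $b_{kj}$, and put $u_k=u(B_k)$. Users are drawn uniformly from these $K$ types. By Gaussian tail bounds, with probability $1-o(1)$ we have, for all indices with $k\ne k'$,
$$\|u_k\|\le1,\quad\|b_{kj}\|\le2,\quad|\langle b_{kj},u_{k'}\rangle|\le\rho,\quad|\langle b_{kj},b_{k'j'}\rangle|\le\rho.\tag{6}$$

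A *selection* $S$ is a set of at most $s$ pairs $(k,j)$ with distinct types $k$. Let $u_S$ be the sum of the ideal points of its types. Define
$$\ell_S(y)=-\sum_{(k,j)\in S}\Big(\langle b_{kj},\,y+u_S-u_k\rangle+\frac\theta2\Big),\qquad g=\max_S\ell_S,\qquad f=\frac g{\sqrt{5s}}.$$
Under (6), $\|\nabla\ell_S\|^2\le4|S|+|S|^2\rho\le5|S|$, and
$$\ell_S(y)\le\sqrt{5|S|}\,\|y\|-\tfrac38\theta|S|.\tag{7}$$
Since $\ell_\emptyset=0$, it follows that $f\in\mathcal F$.

**What one user reveals.** Assume (6), and fix a type $k$. Suppose $S$ does not use type $k$ and $|S|<s$. Direct substitution gives
$$\ell_{S\cup\{(k,j)\}}(x-u_k)=\ell_S(x)+\frac\theta2-\langle b_{kj},x+u_S\rangle.\tag{8}$$
The translation by $u_k$ has cancelled, and the right side depends on $B_k$ only through row $j$. Let $\varphi_j(x,b_{kj})$ be its maximum over all such $S$.

Suppose $\|x\|\le R$ and $x$ is not a hit for $B_k$, so that $\langle b_{kj},x\rangle<\theta/8$ for some $j$. For this $j$, expression (8) is at least $\ell_S(x)+\theta/4$. On the other hand, $\ell_S(x-u_k)\le\ell_S(x)+\theta/8$. Selections of size $s$ have negative value at $x-u_k$, by (7). Every maximizing selection therefore uses type $k$, and
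$$g(x-u_k)=\max_j\varphi_j(x,b_{kj})\ge\theta/4.\tag{9}$$
In particular $f(x-u_k)=\Omega(1/(Rm))$, which exceeds $d^{-1/2}$ for large $d$. So a successful output must be a hit.

**Removing the calibration phase.** For each evaluation of $g$ during calibration, fix one maximizing selection. Call a type *touched* if it is drawn in calibration or occurs in one of these selections. At most $(2s+1)d^A=o(K)$ types are touched. The new user's type $k$ is therefore untouched with probability $1-o(1)$.

Consider a surrogate experiment with the same randomness. Its calibration uses the maximum over selections that avoid type $k$, and aborts if type $k$ is drawn. Its new user answers according to $\max_j\varphi_j$. The surrogate calibration does not depend on $B_k$. Lemma D.1 thus applies after conditioning on everything else.

If (6) holds and $k$ is untouched, the two calibrations agree, by induction on their queries. By (9), the experiments then agree until the first hit has been displayed or returned. Hence
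$$\frac23-o(1)\le O\!\left(\frac{R^2}m\Big(1+\frac{Q\log m}d\Big)\right).$$
This gives $Q=\Omega(dm/(R^2\log d))$, as claimed. ∎

### D.3 Proof of Lemma D.1

Fix the algorithm's random seed. We enlarge its transcript to a discrete variable $\Pi$ of entropy $O((Q+1)\log m)$, given which the rows remain independent.

Condition on the enlarged transcript so far, and let $(x,x')$ be the next query. Give row $j$ a fresh uniform variable $U_j$ and the key
$$\Big(\max\{\varphi_j(x,b_j),\varphi_j(x',b_j)\},\ \ \mathbf 1\{\varphi_j(x,b_j)\le\varphi_j(x',b_j)\},\ \ U_j\Big).$$
Order the keys lexicographically. The middle entry of the largest key is the answer to the query. Apply the distribution function of the largest key to every key. This gives independent variables $V_j\in[0,1]$ whose maximum is uniform.

For independent events, the probability that at least two occur is at most the square of the probability that at least one occurs. Conditioning on $\max_jV_j\le\beta$, we see that the two largest $V_j$ both lie in $(\alpha,\beta]$ with probability at most $\beta(1-\alpha/\beta)^2$. The bound also holds for $[0,\beta]$ with $\alpha=0$. Summing over dyadic intervals, the two largest values share one of length $2^{-i}$ with probability at most $(i+1)2^{-i}$. So the smallest dyadic interval $I$ containing both has entropy $O(1)$.

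Record $I$, the index of the largest key, its middle entry, and the least other index $j$ with $V_j\in I$. This record has entropy $O(\log m)$. It says that the winner lies in the upper half of $I$ and that $V_j$ lies in the lower half. Among the other indices, those before $j$ lie to the left of $I$, and those after $j$ do not exceed its midpoint. These are separate conditions on the pairs $(b_i,U_i)$, so independence is preserved.

For each displayed or returned point $x$, also record the least $j$ with $\langle b_j,x\rangle<\theta/8$, or that there is none. This again preserves independence and costs $O(\log m)$ entropy.

Let $\bar b_j=\mathbb E[b_j\mid\Pi]$. Conditional independence gives $\mathbb E\langle\bar b_i,\bar b_j\rangle=\mathbb E\langle b_i,b_j\rangle=0$ for $i\ne j$. A distribution with mean $\bar b$ has relative entropy at least $d\|\bar b\|^2/2$ from $\mathcal N(0,I/d)$. Since the rows are independent, their mutual informations with $\Pi$ sum to at most its entropy. Hence
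$$\mathbb E\Big\|\sum_j\bar b_j\Big\|^2=\sum_j\mathbb E\|\bar b_j\|^2\le\frac2d\sum_jI(b_j;\Pi)\le\frac{2H(\Pi)}d.$$

Let $x^*$ be the first hit, or $0$ if there is none. It is determined by $\Pi$. Given $\Pi$, the variance of $\sum_j\langle b_j,x^*\rangle$ is at most $\mathbb E[\|Bx^*\|^2\mid\Pi]$. Therefore
$$\Big(\frac{m\theta}8\Big)^2\,\mathbb P(\text{hit})\le\mathbb E\Big(\sum_j\langle b_j,x^*\rangle\Big)^2\le R^2\Big(\frac{2H(\Pi)}d+\mathbb E\|B\|^2\Big).$$
Since $(m\theta)^2=m/4$, the lemma follows. ∎

## E Proof of the guarantee for norms

Calibration prepares a sequence of *cards*, each describing one step of the new user's questionnaire. We describe the cards, explain how they are chosen, and then bound the new user's error.

### E.1 Evaluating the seminorm during calibration

The case $f=0$ is trivial. Otherwise scale $f$ up to have Lipschitz constant exactly 1. Apply Lemma C.3 to one user, with ideal point $u$, to find $z_0\in\mathbb B$ with $f(z_0-u)$ as small as desired. The cost is polynomial in $d$ and the number of bits of accuracy. By the triangle inequality, this user's loss at $z_0+y$ equals $f(y)$ to the same accuracy.

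A tournament finds $i$ with $f(e_i)\ge1/(2\sqrt d)$. For $\|y\|\le1/(4\sqrt d)$, bisection against $z_0+se_i$ with $s\in[0,1/2]$ evaluates $f(y)/f(e_i)$. Homogeneity extends this to all $y$. Replace $f$ by $f/(2\sqrt d\,f(e_i))$ and $\varepsilon$ by $\varepsilon/(2\sqrt d)$. We may now assume, except with probability $\delta/4$, that calibration can evaluate $f$ to any prescribed polynomial number of bits.

For a small $\xi>0$, let
$$\mathcal A=\{a:\langle a,y\rangle\le f(y)+\xi\|y\|\text{ for all }y\}.$$
This is a symmetric convex body between $\xi\mathbb B$ and $2\mathbb B$. For a convex body with known inscribed and circumscribed balls, approximate membership queries permit approximate linear optimization in polynomial time [14, Section 4.3]. Apply this first to the unit ball of $f+\xi\|\cdot\|$, and then to its polar $\mathcal A$. Calibration can thus approximate the largest multiple of a given vector that lies in $\mathcal A$, and can approximately maximize linear functions over $\mathcal A$.

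### E.2 The questionnaire

For a sufficiently large constant $C$, set
$$r=\min\{R-1,\sqrt d\},\quad t_0=\frac{r\sqrt d}4,\quad\Phi=Cd\Lambda^2,\quad c=\frac d{1608\,\Phi},\quad\varepsilon_0=\frac\varepsilon{2\sqrt{50\Phi d}}.$$

A *card* is a triple $(T,p,L)$, where $T$ is an invertible matrix, $p$ is a unit vector, $L\ge\varepsilon_0$, and $LT^{-T}p\in\mathcal A$. The first card has $T=I/\sqrt d$. Each card determines the next matrix,
$$T_+=T(I+cpp^T)^{-1/2}.$$
In particular $\|T\|\le1/\sqrt d$ and $L\le2$.

Each card multiplies the determinant of $(TT^T)^{-1}$ by $1+c$, and increases its trace by at most $4c/\varepsilon_0^2$. By the arithmetic–geometric mean inequality, any sequence of cards has length at most some $N=O(d\Lambda/c)=O(d\Lambda^3)$. Take $N\ge d$, and set
$$\theta=\frac{\sqrt{d/N}}{16},\qquad\xi=\frac{\theta\varepsilon_0}{10\sqrt d},\qquad\gamma=\frac\theta{6(\sqrt{50\Phi}+2t_0)}.$$

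The *level* of a card is the power of two $\ell\in[Lt_0,2Lt_0)$. Put $t=\ell/L$. If the card is the $i$th of its level, put $\omega=\sqrt{d/i}$. There are $O(\Lambda)$ possible levels, so for large $C$,
$$\sum_{\text{cards}}\omega^2=O(d\Lambda\log N)\le\Phi.$$

A user starts with the estimate $z=0$ and processes each card as follows.

1. For $\tau\in[0,t]$, let $x(\tau)$ be the less preferred of $z\pm\tau Tp$. Its loss $\phi(\tau)$ is nondecreasing in $\tau$, by convexity. The *reference* is the user's favorite among the items $x(t)$ from this card and all earlier cards of the same level. Denote its loss by $v$.
2. By bisection on a grid of $[0,t]$ with mesh at most $\theta$, find the least grid point $\tau$ with $\phi(\tau)\ge v$. Write $x(\tau)=z+\sigma\tau Tp$, where $\sigma=\pm1$.
3. Put $\alpha=t-\tau+\omega$ and $\pi=\min\{1,4\alpha/t\}$. With probability $\pi$, call Normal at $x(\tau)$ with accuracy $\xi$. From its output $\hat n$, form
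$$n=\frac{T^T\hat n}{\|T^T\hat n\|},\qquad D=\sigma p+\frac{n-\sigma p}\pi.$$
Otherwise put $D=\sigma p$.
4. Replace $z$ by the projection of $z-\alpha TD$ onto $\mathbb B$ in the norm $\|T_+^{-1}\cdot\|$.

Every displayed item has norm at most $1+r/2+\xi\le R$.

In the analysis we generate $n$ at every card, independently of the coin in step 3. Let $L'=\max\{l:lT^{-T}n\in\mathcal A\}$. The step is *clean* if Normal succeeds and $L'\le(1+3\gamma)L$.

### E.3 Choosing the cards

Suppose the earlier cards are fixed, which determines $T$. For each $i$, find $a_i\in\mathcal A$ with $\langle a_i,Te_i\rangle\ge f(Te_i)-\varepsilon_0$. If all these inner products are below $\varepsilon_0$, end the sequence. The final matrix then satisfies
$$f(Tw)\le2\varepsilon_0\sqrt d\,\|w\|\qquad\text{for all }w.\tag{10}$$
Otherwise, $Lp=T^Ta_i$ defines a candidate card for some $i$.

To test a candidate, draw a user and run the earlier cards. Then perform steps 1 and 2 of the candidate and call Normal. Compute $\hat L$ with $\hat L\le L'\le(1+\gamma)\hat L$. If $\hat L>(1+\gamma)L$, replace the candidate by $(T,n,\hat L)$. Since $\varepsilon_0\le L\le2$, this happens $O(\Lambda/\gamma)$ times per card. Accept a candidate after $M_0$ consecutive tests without replacement.

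Let $J=\lceil\log_5(4/\delta)\rceil$ and $\delta'=\delta/(8NJ)$. A candidate with replacement probability above $\delta'$ is accepted with probability at most $e^{-\delta'M_0}$. So a polynomial $M_0$ ensures that no such candidate is ever accepted, except with probability $\delta/4$.

A test without replacement has $L'\le(1+\gamma)^2L\le(1+3\gamma)L$. Give Normal failure probability $\delta'$. A new user who runs the whole sequence $J$ times then meets an unclean step with probability at most $2\delta'NJ=\delta/4$.

### E.4 Proof of Theorem 3.2

Fix the cards and the new user's ideal point $u$. Let $\Delta=T^{-1}(z-u)$ and $e=\max\{v-\ell,0\}/L$. Using subscripts for cards, define
$$Z_j=\|\Delta_j\|^2+\sum_{i<j}\Big(\frac{\alpha_i^2}4+\omega_ie_i\Big)+4\sum_{i\ge j}\omega_i^2.$$
Then $Z_1\le d+4\Phi\le5\Phi$.

**Lemma E.1.** *If $Z_j\le50\Phi$ and step $j$ is clean, then $\mathbb E[Z_{j+1}\mid\text{past},n_j]\le Z_j$.*

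We prove the lemma below. Stop the process just before its first unclean step, or when $Z_j$ exceeds $50\Phi$. The stopped process is a nonnegative supermartingale. By the maximal inequality, it exceeds $50\Phi$ with probability at most $1/10$.

We also have $\mathbb E\sum_i\alpha_i^2\le20\Phi$, summing over the steps before stopping. By Cauchy–Schwarz, the expected number of Normal calls in these steps is at most
$$\frac4{t_0}\,\mathbb E\sum_i\alpha_i\le Q_0:=\frac4{t_0}\sqrt{20N\Phi}=O\big(\sqrt d\,\Lambda^{5/2}/r\big).$$
Abort a run if it requests more than $10Q_0$ calls.

Outside an event of probability $1/5$, a run with no unclean step therefore finishes with $\|\Delta\|^2\le50\Phi$. By (10), its output is $\varepsilon$-ideal. Perform $J$ independent runs and let the user choose their favorite output. The total failure probability is at most $3\delta/4+5^{-J}\le\delta$.

Each run uses $O(N\Lambda+Q_0d\Lambda)$ comparisons. Since $r\ge\min\{R/2,\sqrt d\}$, the total is $O((d+d^{3/2}/R)\Lambda^5)$. ∎

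**Proof of Lemma E.1.** Drop the subscript $j$, and write
$$s=t-\tau,\quad X=|\langle p,\Delta\rangle|,\quad E=\frac{\phi(\tau)}L-\tau,\quad\beta=\|n-\sigma p\|.$$

*Step 1: Consequences of the card.* Every item $x(\tau')$ with $\tau'\in[0,t]$ is within $3\sqrt d$ of $u$. Since $\pm LT^{-T}p\in\mathcal A$,
$$\phi(\tau')\ge L(\tau'+X)-3\sqrt d\,\xi\ge L(\tau'+X-\theta).$$
The first inequality, applied to the card that produced the reference, gives $v\ge\ell-\theta L$. Together with $\phi(\tau)\ge v$, these bounds yield
$$E\ge X-\theta,\qquad E\ge s+e-\theta.\tag{11}$$
If $\tau>0$, the preceding grid point has loss below $v\le L(t+e)$. In that case
$$X\le s+e+2\theta.\tag{12}$$

*Step 2: A poor prediction gives a deep cut.* Put $w=\Delta+\sigma\tau p$, so that $Tw=x(\tau)-u$. A subgradient $a$ of a seminorm at $y$ satisfies $\langle a,y\rangle=f(y)$ and $\langle a,\cdot\rangle\le f$. Hence (1) gives $\|a\|\hat n\in\mathcal A$ and
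$$\|a\|\langle\hat n,Tw\rangle\ge\phi(\tau)-5\sqrt d\,\xi\ge\phi(\tau)-\theta L/2>0.$$
Since the step is clean, the left side is at most $(1+3\gamma)L\langle n,w\rangle$. Also $\|w\|\le\sqrt{50\Phi}+2t_0$, so $3\gamma\|w\|\le\theta/2$. Thus $\langle n,w\rangle\ge\phi(\tau)/L-\theta$. Using $\langle n,\sigma p\rangle=1-\beta^2/2$, we obtain
$$\langle n,\Delta\rangle\ge E-\theta+\tau\beta^2/2.\tag{13}$$

*Step 3: The step is large enough.* We claim that $X\le201(\Phi/d)\alpha$, which is equivalent to $8cX\le\alpha$.

If $\tau=0$, or if the card is the first of its level, then $\alpha\ge\sqrt d/4$. The claim then follows from $X\le\sqrt{50\Phi}$ and $\Phi\ge d$.

Otherwise the card is the $i$th of its level, with $i\ge2$. Within a level, the reference loss never increases and the values of $L$ differ by a factor of at most 2. Each earlier card of this level therefore contributes at least $\omega e/2$ to $Z_j$. So
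$$50\Phi\ge\frac{(i-1)\omega e}2\ge\frac{de}{4\omega}.$$
Hence $e\le200(\Phi/d)\omega$. Since $2\theta\le\omega$ and $\alpha=s+\omega$, the claim follows from (12).

*Step 4: The expected change.* Averaging over the coin, $\mathbb ED=n$ and $\mathbb E\|D-n\|^2=\beta^2(1/\pi-1)$. Projection does not increase the distance to $u$, so
$$\|\Delta_+\|^2\le\|\Delta-\alpha D\|^2+c\langle p,\Delta-\alpha D\rangle^2.$$
Consequently
$$\mathbb E\|\Delta_+\|^2-\|\Delta\|^2\le-2\alpha\langle n,\Delta\rangle+(1+2c)\alpha^2+2cX^2+2\alpha^2\beta^2(1/\pi-1).$$

The last term vanishes if $\pi=1$. If $\pi<1$, then $\alpha<t/4$ and $\tau>t/2$, so it is at most $\alpha\tau\beta^2$. In either case it is cancelled by the term $\tau\beta^2/2$ in (13).

By (11), $E-\theta\ge\frac78(s+e)+\frac18X-2\theta$. Step 3 gives $2cX^2\le\alpha X/4$. Using $s=\alpha-\omega$, $\theta\le\omega/16$ and $c\le1/8$, we conclude that
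$$\mathbb E\|\Delta_+\|^2-\|\Delta\|^2\le-\frac{\alpha^2}2+2\alpha\omega-\frac74\alpha e\le-\frac{\alpha^2}4+4\omega^2-\omega e.$$
This is the required inequality for $Z$. ∎
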